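# Kinks Survive Projection: Identifiability of Overcomplete Real Analytic nICA on Sparse Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A real analytic decoder driven by Laplace sources is identifiable when it is invertible. Laplace priors, however, are also standard in overcomplete models, where $k$ sources generate $m<k$ observed variables and no inverse exists. We ask what the kinks of the prior identify in that regime. We prove that the observed distribution determines $k$, and determines the decoder, up to one signed permutation, on every code with at most $m-1$ nonzero entries. This holds for all $k\ge m\ge2$, although the prior gives such codes probability zero. Our nondegeneracy conditions hold for every network with standard real analytic activations and almost every linear skip connection. The threshold $m-1$ is sharp: almost every overcomplete linear decoder has real analytic competitors that generate exactly the same distribution and differ from it on $m$-sparse codes. As consequences, polynomial decoders of degree below $m$ and shallow tanh decoders of width below $2^{m-2}$ are generically identifiable on the whole latent space, for any number of sources.

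## 1 Introduction

Nonlinear Independent Component Analysis (nICA) models an observation $x\in\mathbb R^m$ as

$$x=f(s)+\epsilon, \tag{1}$$

where $s\in\mathbb R^k$ has independent entries, $f$ is an unknown decoder, and $\epsilon$ is independent noise. Manring & Huang (2026) showed that $f$ is identifiable when it is a real analytic diffeomorphism onto its image and the source density has a kink, as the Laplace density does. They set their model apart from sparse autoencoders partly because it excludes $k>m$.

In this paper we ask what remains identifiable when $k>m$. The usual argument compares two decoders through $\tilde f^{-1}\circ f$, which is no longer defined. Moreover, the observed density is now an integral over the fibers of $f$, and integration smooths the kinks.

We show that the kinks leave a trace on the hypersurfaces swept out by $f$ when only $m-1$ sources are active. The order of this singularity reveals $k$, and its amplitude reveals the values of the active sources. Hence $f$ is identifiable on all $(m-1)$-sparse codes (Theorem 1). In particular, two observed variables suffice to identify every latent traversal $t\mapsto f(te_i)$, including its parametrization up to sign. The result covers generic networks of any depth (Theorem 2), gives full identifiability for several decoder classes (Corollary 1), and fails at sparsity $m$ (Theorem 3).

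## 2 Related Work

Unrestricted nICA is not identifiable (Hyvärinen & Pajunen, 1999). Guarantees usually come from auxiliary variables (Khemakhem et al., 2020a) or from restricted decoders (Kivva et al., 2022; Lachapelle et al., 2023), and assume $k\le m$. Wu (2026) allows non-injective piecewise affine decoders with Gaussian mixture priors, with $k=m$. Khemakhem et al. (2020b) identify overcomplete features in conditional energy-based models, where the features are functions of the observation. Barin-Pacela et al. (2024) use discontinuities of the latent density to identify quantized factors under diffeomorphisms.

For linear decoders the overcomplete case is well understood. Lewicki & Sejnowski (2000) fit it with Laplace priors, and Eriksson & Koivunen (2004) and Wang & Seigal (2024) characterize its identifiability. The number $m-1$ appears in sparse component analysis (Georgiev et al., 2005), where each sample has at most $m-1$ active sources and the data lie on a union of hyperplanes. In our model all sources are almost surely active.

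The closest work is Manring & Huang (2026). The idea of playing kinks against analyticity is theirs, and Step 3 of our main proof is a local version of their theorem. Our contribution is to produce, without an inverse, a local map to which that idea applies, and to find the exact sparsity threshold. To our knowledge, no earlier result identifies generic overcomplete analytic networks from a single unlabeled distribution.

We use several classical tools: stationary phase (Hörmander, 1990), o-minimal geometry (van den Dries, 1998), and the substitution behind Tougeron's (1972) implicit function theorem. Our estimate at infinity is in the spirit of Kurdyka et al. (2000).

## 3 Preliminaries

Throughout, $k\ge m\ge2$. For $T\subseteq[k]=\{1,\dots,k\}$, let $\mathbb R^T\subseteq\mathbb R^k$ be the space of vectors supported in $T$. A code is *$r$-sparse* if it has at most $r$ nonzero entries. The Jacobian $J_f$ has columns $\partial_jf$, and "analytic" means real analytic.

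If the noise law is known and its characteristic function is nonzero almost everywhere, then the law of $x$ determines that of $f(s)$, by dividing characteristic functions. We therefore drop $\epsilon$.

The next definition records where, and in which directions, the law of $f(s)$ can be singular.

**Definition 1 (Critical Pairs).** For $T\subseteq[k]$ let

$$\Lambda_T=\{(s,\xi)\in\mathbb R^T\times\mathbb S^{m-1}:\ \xi\cdot\partial_jf(s)=0\ \text{ for all } j\in T\}.$$

Let $\Lambda$ be the *disjoint* union of the $\Lambda_T$, and define $\iota(s,\xi)=(f(s),\xi)$ on $\Lambda$. A point of $\Lambda$ is *simple* if no other point of $\Lambda$ has the same image under $\iota$.

**Definition 2 (Admissible Decoder).** An analytic map $f:\mathbb R^k\to\mathbb R^m$ is *admissible* if each of its derivatives grows at most polynomially and the following hold.

- **(A1)** Any $m$ columns of $J_f(0)$ are linearly independent.
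- **(A2)** For each $T$, zero is a regular value of $(s,\xi)\mapsto(\xi\cdot\partial_jf(s))_{j\in T}$ on $\mathbb R^T\times\mathbb S^{m-1}$.
- **(A3)** Simple points are dense in $\Lambda$.
- **(A4)** For each $M$ there are $c,R>0$ such that $\max_j|s_j\,\xi\cdot\partial_jf(s)|\ge c$ whenever $|f(s)|\le M$, $|s|\ge R$ and $|\xi|=1$.

Condition (A3) prevents two singularities from coinciding and cancelling. Condition (A4) prevents singularities from arriving from infinity. An admissible decoder may have critical points. Section 4.1 shows that all four conditions are generic.

## 4 Main Result

The sources are independent, with a common known density $\rho$.

**Assumption 1.** $\rho(t)=\psi(|t|)$, where $\psi$ is a Schwartz function on $\mathbb R$ that is positive on $[0,\infty)$, is analytic near $0$, and has $\gamma:=-2\psi'(0)\ne0$.

Examples are the Laplace density $\frac12e^{-|t|}$, the elastic net prior, and finite mixtures of centered Laplace densities.

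**Lemma 1.** *If $f$ is admissible, then $\Lambda$ is an analytic manifold of dimension $m-1$ and $\iota$ is a proper immersion.*

*Proof.* The first claim is (A2). All products $s_j\,\xi\cdot\partial_jf(s)$ vanish on $\Lambda$, so (A4) gives properness.

At a point of $\Lambda_T$, let $H$ be the Hessian of $\xi\cdot f|_{\mathbb R^T}$ and $J$ the Jacobian of $f|_{\mathbb R^T}$. The tangent space is the kernel of the map $(u,\eta)\mapsto Hu+J^\top\eta$, which is onto by (A2). A tangent vector killed by $d\iota$ has $\eta=0$ and $Ju=0$, hence also $Hu=0$. Then $u$ is orthogonal to the range of that map, so $u=0$. ∎

We probe the observed law with oscillating test functions. Let $\varphi$ be analytic with $\nabla\varphi\neq0$ on an open set $V\subseteq\mathbb R^m$. Put

$$W=\{\varphi=0\},\qquad \nu=\nabla\varphi/|\nabla\varphi|,\qquad \widehat W=\{(x,\nu(x)):x\in W\}.$$

For $\chi\in C_c^\infty(V)$ define

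$$I_f(\lambda)=\mathbb E\big[\chi(f(s))\,e^{\mathrm i\lambda\varphi(f(s))}\big].$$

This depends on $f$ only through the law of $f(s)$.

**Lemma 2.** *Let $f$ be admissible, let Assumption 1 hold, and let $z_1=(x_1,\nu(x_1))\in\widehat W$. The following hold as $\lambda\to\infty$, for all $\chi$ supported sufficiently near $x_1$.*

*(a) If $z_1\notin\iota(\Lambda)$, then $I_f(\lambda)=O(\lambda^{-N})$ for every $N$.*

*(b) Suppose $z_1$ has exactly one preimage $(s^1,\nu(x_1))\in\Lambda_T$, and $\iota$ maps a neighborhood of this preimage into $\widehat W$. Then $d:=|T|-m+1\ge0$, and*

$$\lambda^{2(k-m+1)-3d/2}\,I_f(\lambda)\longrightarrow c(\chi),$$

*where $c(\chi)\ne0$ if $\chi\ge0$ and $\chi(x_1)>0$. If $d=0$, then for a small neighborhood $O$ of $s^1$ in $\mathbb R^T$,*

$$c(\chi)=\gamma^{k-m+1}\int_O\chi(f(s))\,\frac{\prod_{j\in T}\rho(s_j)}{\prod_{j\notin T}\big(\partial_j(\varphi\circ f)(s)\big)^2}\,ds. \tag{2}$$

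The proof is in Appendix A. The lemma says that, among singularities carried by hypersurfaces, those coming from $(m-1)$-sparse codes are the weakest. This separates them from the singularities created by folds of $f$.

**Theorem 1.** *Let $f:\mathbb R^k\to\mathbb R^m$ and $\tilde f:\mathbb R^{\tilde k}\to\mathbb R^m$ be admissible, with $k,\tilde k\ge m\ge2$. Let $s$ and $\tilde s$ have iid entries with a density $\rho$ satisfying Assumption 1. If $f(s)$ and $\tilde f(\tilde s)$ have the same law, then $k=\tilde k$, and there is a signed permutation matrix $P$ such that*

$$\tilde f(Ps)=f(s)\qquad\text{for every $(m-1)$-sparse } s\in\mathbb R^k .$$

*Proof.* There are four steps. We first isolate the singularity created by one set of $m-1$ sources. We then match its order and amplitude in the two models. Next we show that the resulting local change of coordinates is a signed permutation. Finally we glue these permutations together.

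By symmetry assume $k\ge\tilde k$. Tildes denote objects attached to $\tilde f$.

**Step 1: isolating the singularity.** Fix $S\subseteq[k]$ with $|S|=m-1$. By (A1), $f$ embeds a neighborhood of $0$ in $\mathbb R^S$ as an analytic hypersurface $W=\{\varphi=0\}$. Let $z_0=(f(0),\nu(f(0)))$.

Consider either decoder. By Lemma 1, $z_0$ has finitely many preimages. They lie in disjoint open discs of $\Lambda$ on which $\iota$ is an embedding, and these discs contain all preimages of points close to $z_0$. Call a disc *aligned* if its image coincides with $\widehat W$ near $z_0$.

Two aligned discs would give an open set of non-simple points, so by (A3) each decoder has at most one. The decoder $f$ has one in $\Lambda_S$, parametrized by $s\mapsto(s,\nu(f(s)))$.

The image of any disc is an analytic submanifold of the same dimension as $\widehat W$. If the disc is not aligned, one of the local defining functions of its image is not identically zero on $\widehat W$ near $z_0$. Its image therefore meets $\widehat W$, near $z_0$, in a nowhere dense set. Call $z_1\in\widehat W$ *good* if it is close to $z_0$ and avoids the images of all non-aligned discs of both decoders. Good points are dense near $z_0$.

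**Step 2: order and amplitude.** At a good point, Lemma 2(b) applies to $f$ with $d=0$. For suitable $\chi$, the function $I_f=I_{\tilde f}$ therefore has exact order $\lambda^{-2(k-m+1)}$. By Lemma 2(a), $\tilde f$ must have an aligned disc, say in $\tilde\Lambda_T$. Lemma 2(b) then gives

$$2(k-m+1)=2(\tilde k-m+1)-\tfrac32d,\qquad d=|T|-m+1\ge0 .$$

Since $k\ge\tilde k$, we conclude that $k=\tilde k$ and $|T|=m-1$.

The aligned disc of $\tilde f$ can be parametrized as $(h(s),\nu(f(s)))$, where $h$ is an analytic map from a neighborhood of $0$ in $\mathbb R^S$ to $\mathbb R^T$ with $\tilde f\circ h=f$. Since $f|_{\mathbb R^S}$ is an immersion there, $h$ is a local diffeomorphism. Put

$$Q=\prod_{j\notin S}\partial_j(\varphi\circ f),\qquad \tilde Q=\prod_{j\notin T}\partial_j(\varphi\circ\tilde f).$$

Equate the two limits (2) and substitute $\tilde s=h(s)$. As $\chi$ is arbitrary,

$$\tilde Q(h(s))^2\prod_{i\in S}\rho(s_i)=Q(s)^2\,|\det J_h(s)|\prod_{j\in T}\rho(h_j(s)). \tag{3}$$

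This holds whenever $s$ corresponds to a good point, and by continuity for all $s\in\mathbb R^S$ near $0$.

The normal $\nu(f(0))$ is orthogonal to the columns of $J_f(0)$ indexed by $S$. By (A1) it is orthogonal to no other column, so $Q(0)\ne0$. Then (3) forces $\tilde Q(h(0))\ne0$. Consequently

$$\Psi(s)=\sum_{i\in S}\log\rho(s_i)-\sum_{j\in T}\log\rho(h_j(s))$$

is analytic near $0$.

**Step 3: $h$ is a signed permutation.** On $\{s_i=0\}$ the first sum is not differentiable, while the second is smooth wherever no $h_j$ vanishes. Thus $\prod_jh_j=0$ on this hyperplane near $0$. By analyticity, a single factor $h_{\pi(i)}$ vanishes identically there.

The gradient $\nabla h_{\pi(i)}(0)$ is then a nonzero multiple of $e_i$. Hence $\pi:S\to T$ is a bijection, and

$$h_{\pi(i)}(s)=\varepsilon_i\,s_i\,u_i(s),\qquad \varepsilon_i=\pm1,$$

with $u_i$ analytic and positive near $0$.

On the orthant with sign vector $\sigma$,

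$$\Psi(s)=\sum_{i\in S}\big[\log\psi(\sigma_is_i)-\log\psi(\sigma_is_iu_i(s))\big].$$

Both sides are analytic near $0$, so for each $\sigma$ this identity holds on a full neighborhood of $0$. Subtract two of these identities whose sign vectors differ only at $i$. This gives

$$\kappa(s_i)=\kappa(s_iu_i(s)),\qquad \kappa(t)=\log\psi(t)-\log\psi(-t).$$

Since $\kappa'(0)=2\psi'(0)/\psi(0)\neq0$, the function $\kappa$ is injective near $0$, so $u_i\equiv1$. Thus $h$ is a linear map $P_S$ sending each $e_i$ to $\varepsilon_ie_{\pi(i)}$. By analytic continuation, $\tilde f\circ P_S=f$ on all of $\mathbb R^S$.

**Step 4: gluing.** Differentiating at $0$ gives $J_{\tilde f}(0)P_Se_i=\partial_if(0)$ for $i\in S$. Since $m\ge2$, (A1) says that no two columns of $J_{\tilde f}(0)$ are parallel. Hence $Pe_i:=P_Se_i$ does not depend on the choice of $S\ni i$. No two columns of $J_f(0)$ are parallel either, so $P$ sends distinct axes to distinct axes. It is the required signed permutation. ∎

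### 4.1 Model Architecture

By a *network* we mean a map built from finitely many affine maps, sums, products, and the activations Tanh, Sigmoid, Softplus, Swish and GELU. This includes all polynomial maps.

**Theorem 2.** *For every network $N:\mathbb R^k\to\mathbb R^m$ and Lebesgue almost every $A\in\mathbb R^{m\times k}$, the decoder $f_A(s)=As+N(s)$ is admissible.*

The proof is in Appendix B. There is no condition on the depth, width or weights of $N$, and $A$ can be arbitrarily small.

For many architectures, the values on sparse codes determine the entire decoder.

**Corollary 1.** *In the setting of Theorem 1, $\tilde f\circ P=f$ on all of $\mathbb R^k$ in each of the following cases.*

1. *Both decoders are sums of analytic functions of at most $m-1$ sources each. This includes additive decoders and polynomials of degree below $m$.*
2. *Both decoders have the form $b+As+\sum_l c_l\tanh(w_l\cdot s+\beta_l)$, with fewer than $2^{m-2}$ hidden units.*

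*For general decoders, if both extend holomorphically to the polydisc $\{\|s\|_\infty<r\}$ with norm at most $B$, then on that polydisc*

$$|f(s)-\tilde f(Ps)|\le2B\,(\|s\|_\infty/r)^m .$$

*Proof.* The difference $D=f-\tilde f\circ P$ vanishes on $(m-1)$-sparse codes. So every monomial in its Taylor series at $0$ involves at least $m$ distinct variables. This proves case 1. It also shows that $D$ vanishes to order $m$ at $0$, and the Schwarz lemma on complex lines through $0$ gives the last claim.

For case 2 we use two known facts.

- The constant $1$ and the hyperbolic tangents of nonconstant affine functions, no two equal up to sign, are linearly independent (Sussmann, 1992).
- A nonzero finitely supported signed measure on $\mathbb R^k$ whose marginals on at most $p$ coordinates all vanish has at least $2^{p+1}$ atoms (compare Frankl & Pach, 1983). Indeed, it has total mass zero, so two of its atoms differ in some coordinate. Slicing by that coordinate gives at least two nonzero measures with the same property for $p-1$, and induction applies.

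Write one coordinate of $D$ as an affine function plus $\sum_{l=1}^nc_l\tanh(w_l\cdot s+\beta_l)$. After merging units, we have $n<2^{m-1}$, all $c_l$ and $w_l$ are nonzero, and no two pairs $(w_l,\beta_l)$ agree up to sign.

Suppose $n\ge1$. Pick $i$ with $w_{1i}\neq0$ and flip signs so that $w_{li}\ge0$ for all $l$. Let $\mu=\sum c_l\delta_{w_l}$, summed over those $l$ with $(w_{li},\beta_l)=(w_{1i},\beta_1)$. Then $\mu\ne0$.

Restrict $D$ to $\mathbb R^S$, where $i\in S$ and $|S|=m-1$. The linear part vanishes there because tanh is bounded. The first fact then shows that the marginal of $\mu$ on $S$ is zero. The second fact, with $p=m-2$, gives $n\ge2^{m-1}$, a contradiction. Hence $D$ is affine. It vanishes on the axes, so $D=0$. ∎

### 4.2 Assumption Tightness

The kink cannot be dropped. With Gaussian sources, composing a generic linear decoder with a generic rotation preserves its law and changes its traversals.

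The sparsity level cannot be raised either, even when the true decoder is linear.

**Theorem 3.** *Let $\rho(t)=\frac12e^{-|t|}$ and $k>m\ge2$. For almost every $A\in\mathbb R^{m\times k}$, the decoder $s\mapsto As$ is admissible and has the following property. For every $T\subseteq[k]$ with $|T|=m$, there is an admissible $\tilde f:\mathbb R^k\to\mathbb R^m$ such that*

1. *$\tilde f(s)$ and $As$ have the same law;*
2. *for every signed permutation $P$, we have $\tilde f(Ps)\ne As$ for almost every $s\in\mathbb R^T$.*

The usual counterexamples compose the decoder with an automorphism that preserves the source law. By Manring & Huang (2026), the only such analytic automorphisms for Laplace sources are signed permutations, so they cannot produce $\tilde f$. Appendix C instead bends the fibers of $A$ while keeping the observed density exactly fixed.

### 4.3 Limitations

Theorem 1 identifies the decoder. An individual source vector cannot be recovered from an observation when $k>m$. Both decoders must be admissible, so we do not exclude a degenerate competitor from the null set in Theorem 2. The result concerns the exact population law. The singularity it uses becomes weaker as $k-m$ grows, and we make no claim about estimation rates.

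## 5 Conclusion and Future Work

Kinks in the prior remain informative when the decoder reduces dimension. They determine the number of sources and the joint effect of any $m-1$ of them when the others are zero. In general they do not determine the joint effect of $m$ sources. It remains open which deep architectures are determined by their values on sparse codes, and whether every generic overcomplete decoder has competitors like those in Theorem 3.

## 6 LLM Usage and Reproducibility Statement

This paper, including its proofs, was written by an LLM. It contains no experiments. All proofs are in Section 4 and Appendices A–C.

## References

- V. Barin-Pacela, K. Ahuja, S. Lacoste-Julien, P. Vincent. On the identifiability of quantized factors. *CLeaR*, 2024.
- J. Eriksson, V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 2004.
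- P. Frankl, J. Pach. On the number of sets in a null $t$-design. *European J. Combinatorics*, 1983.
- P. Georgiev, F. Theis, A. Cichocki. Sparse component analysis and blind source separation of underdetermined mixtures. *IEEE Trans. Neural Networks*, 2005.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
- A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020a.
- I. Khemakhem, R. Monti, D. Kingma, A. Hyvärinen. ICE-BeeM: identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*, 2020b.
- B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
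- K. Kurdyka, P. Orro, S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geometry*, 2000.
- S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
- M. Lewicki, T. Sejnowski. Learning overcomplete representations. *Neural Computation*, 2000.
- I. Manring, K. Huang. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.
- J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
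- K. Wang, A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 1934.
- P. Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182, 2026.

## A Proof of Lemma 2

Write $\Phi=\varphi\circ f$ and $q=\sum_j(s_j\partial_j\Phi)^2$.

**Localization.** Let $a=(\chi\circ f)(1-\theta)$ with $\theta\in C_c^\infty(\mathbb R^k)$, and suppose that $q>0$ on the support of $a$. By (A4) and compactness, $q$ is bounded below there by a positive constant. The operator

$$L=\frac1{\mathrm i\lambda q}\sum_j(s_j\partial_j\Phi)\,s_j\partial_j$$

fixes $e^{\mathrm i\lambda\Phi}$. Its coefficients and their derivatives grow at most polynomially on the support of $a$, as do the derivatives of $a$.

Integrate by parts repeatedly with $L$ on each orthant. There the source density is the restriction of a Schwartz function. No boundary terms arise, because $s_j\partial_j$ is tangent to every face. Hence

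$$\int a\,e^{\mathrm i\lambda\Phi}\prod_j\rho(s_j)\,ds=O(\lambda^{-N})\quad\text{for every }N. \tag{4}$$

If $q(s)=0$ and $f(s)\in\operatorname{supp}\chi$, then $(s,\nu(f(s)))$ is a point of $\Lambda_{\operatorname{supp}s}$ with image close to $z_1$. In case (a), properness of $\iota$ excludes this when $\operatorname{supp}\chi$ is small. So (4) with $\theta=0$ proves (a).

In case (b), properness forces such an $s$ to be close to $s^1$. Up to an error $O(\lambda^{-N})$, we may therefore insert into $I_f$ a cutoff $\theta\ge0$ that equals $1$ near $s^1$ and is supported in a small box around $s^1$.

**The inactive sources.** For $j\in T$ we have $s^1_j\ne0$, since otherwise $z_1$ would have a second preimage in $\Lambda_{T\setminus\{j\}}$. For $j\notin T$ we have $\partial_j\Phi(s^1)\ne0$, since otherwise it would have one in $\Lambda_{T\cup\{j\}}$. Choose the box so that these inequalities hold throughout it.

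Let $j\notin T$ and let $a$ be any smooth amplitude supported in the box. Integration by parts on the two half-lines gives

$$\int a\,e^{\mathrm i\lambda\Phi}\rho(s_j)\,ds_j\ \sim\ \Big[e^{\mathrm i\lambda\Phi}\Big(\frac{\gamma\,a}{\lambda^2(\partial_j\Phi)^2}+\sum_{l\ge3}\frac{a_l}{\lambda^l}\Big)\Big]_{s_j=0}.$$

The terms of order $\lambda^{-1}$ cancel because $\rho$ is continuous. The leading term comes from the jump $2\psi'(0)$ of $\rho'$. The expansion holds to all orders, uniformly in the other variables, with smooth compactly supported coefficients. Applying it to each $j\notin T$ yields

$$I_f(\lambda)\sim\lambda^{-2(k-|T|)}\sum_{l\ge0}\lambda^{-l}\int_{\mathbb R^T}b_l\,e^{\mathrm i\lambda\Phi}\,ds,\qquad b_0=\theta\,(\chi\circ f)\prod_{j\in T}\rho(s_j)\prod_{j\notin T}\frac{\gamma}{(\partial_j\Phi)^2}, \tag{5}$$

with every $b_l$ smooth and supported near $s^1$.

**The active sources.** By Lemma 1, $\iota$ is a local diffeomorphism from $\Lambda_T$ to $\widehat W$ at the given point. So $\Lambda_T$ is locally $\{(s(x),\nu(x)):x\in W\}$, with $f(s(x))=x$. The image $C$ of $s(\cdot)$ is an $(m-1)$-dimensional submanifold of $\mathbb R^T$, whence $d\ge0$. Near $s^1$, the manifold $C$ is exactly the critical set of $\Phi|_{\mathbb R^T}$, and $\Phi=0$ on $C$.

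Suppose $u$ lies in the kernel of the Hessian of $\Phi|_{\mathbb R^T}$ at a point of $C$. The functions

$$\nu(f(s))\cdot\partial_jf(s)=\partial_j\Phi(s)/|\nabla\varphi(f(s))|,\qquad j\in T,$$

then have zero derivative along $u$. By (A2), the derivative of $s\mapsto(s,\nu(f(s)))$ along $u$ is tangent to $\Lambda_T$. So $u$ is tangent to $C$. The Hessian is therefore nondegenerate in the $d$ directions normal to $C$, with constant signature near $s^1$.

Stationary phase in those directions (Hörmander, 1990, §7.7) shows that each integral in (5) is $O(\lambda^{-d/2})$. It also shows that $\lambda^{d/2}$ times the first integral tends to a nonzero constant times the integral of $b_0$ against a positive density on $C$. This limit is nonzero if $\chi\ge0$ and $\chi(x_1)>0$. The total exponent is

$$2(k-|T|)+d/2=2(k-m+1)-3d/2.$$

If $d=0$, then $\Phi$ vanishes on $\mathbb R^T$ near $s^1$, and (5) gives (2). ∎

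## B Proof of Theorem 2

A network is analytic, and each of its derivatives grows at most polynomially. It is also definable in an o-minimal expansion of the real field, since $\exp$ and $\operatorname{erf}$ are (Speissegger, 1999). We use the following standard facts (van den Dries, 1998).

- A definable family of nonempty sets has a definable selection.
- A definable function is $C^1$ outside a set of lower dimension.
- In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone.
- If the fibers of a definable set have dimension at least $e$ over a base set of dimension $b$, then the set has dimension at least $b+e$.

**Conditions (A1) and (A2).** Each $m\times m$ minor of $A+J_N(0)$ is a nonzero polynomial in $A$, so (A1) holds almost everywhere. For $T,T'\subseteq[k]$, consider the equations

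$$\xi\cdot\partial_jf_A(s)=0\quad(j\in T\cup T'),\qquad (s,\xi)\in\mathbb R^{T\cap T'}\times\mathbb S^{m-1}.$$

They are submersive in $A$. By parametric transversality, for almost every $A$ they are regular in $(s,\xi)$, and their solution set is a closed manifold of dimension $m-1-|T\triangle T'|$, possibly empty. Taking $T=T'$ gives (A2).

**Condition (A3).** Taking $T\ne T'$ above shows that the pairs $(s,\xi)$ common to $\Lambda_T$ and $\Lambda_{T'}$ are nowhere dense in $\Lambda_T$. It remains to treat collisions between different codes.

Let $\mathcal E$ be the set of $(A,s,\xi)$ such that $(s,\xi)$ is a regular solution of the equations defining $\Lambda_T$ for $f_A$. This is a manifold of dimension $mk+m-1$, and its projection to $A$ is a submersion. Fix $T'$, possibly equal to $T$. Let $\mathcal B\subseteq\mathcal E$ be the definable set on which some $s'\neq s$ satisfies $(s',\xi)\in\Lambda_{T'}$ and $f_A(s')=f_A(s)$.

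Suppose $\mathcal B$ has interior in $\mathcal E$. Then $s'$ can be chosen to be $C^1$ on an open set. Differentiate $f_A(s)=f_A(s')$ and take the inner product with $\xi$. The terms in $ds$ and $ds'$ vanish by the definitions of $\Lambda_T$ and $\Lambda_{T'}$, leaving

$$\xi\cdot dA\,(s-s')=0.$$

Since $dA$ is arbitrary, $s=s'$, a contradiction. Hence $\dim\mathcal B\le mk+m-2$. For almost every $A$, the fiber of $\mathcal B$ has dimension at most $m-2$ and is nowhere dense in $\Lambda_T$. There are finitely many pairs $T,T'$, so (A3) follows.

**Condition (A4).** Fix an integer $M$ and a bounded box of matrices. Let $Z_R$ be the set of $A$ in the box for which some $s,\xi$ satisfy

$$|s|=R,\qquad|\xi|=1,\qquad|f_A(s)|\le M,\qquad\max_j|s_j\,\xi\cdot\partial_jf_A(s)|<1 .$$

Choose $s$ and $\xi$ as definable functions of $(A,R)$, and set $x=f_A(s)$. For some fixed $p\ge1$ and all large $R$, we have $|\partial_jf_A(s)|\le R^p$. Therefore

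$$|\xi\cdot\partial_jf_A(s)|\le\min(|s_j|^{-1},R^p)\le\sqrt2\,(s_j^2+R^{-2p})^{-1/2}.$$

Put $u_j=\operatorname{arsinh}(R^ps_j)$. Then $du_j=(s_j^2+R^{-2p})^{-1/2}ds_j$ and $|u_j|=O(\log R)$.

Let $\partial_{ab}$ denote differentiation in $A_{ab}$ at fixed $R$. Almost everywhere on $Z_R$, the chain rule gives

$$\xi\cdot\partial_{ab}x=\xi_as_b+\sum_j(\xi\cdot\partial_jf_A)\,\partial_{ab}s_j.$$

Consequently

$$R\le\sum_{a,b}|\xi_as_b|\le\sum_{a,b}\Big(|\partial_{ab}x|+\sqrt2\sum_j|\partial_{ab}u_j|\Big).$$

Along each axis-parallel line, the coordinates of $x$ and $s$, and hence the $u_j$, have a bounded number of monotone pieces. The bound is independent of the line and of $R$. Integrating over $Z_R$ therefore gives $R\operatorname{vol}(Z_R)=O(M+\log R)$, so $\operatorname{vol}(Z_R)\to0$.

If (A4) fails at $A$ for this $M$, the definable set $\{R:A\in Z_R\}$ is unbounded and so contains a half-line. Thus $A\in\liminf_nZ_n$, which is a null set by Fatou's lemma. A countable union over $M$ and over boxes completes the proof. ∎

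## C Proof of Theorem 3

### C.1 Nearly linear decoders

**Lemma 3.** *Suppose any $m$ columns of $A=(a_1,\dots,a_k)$ are independent. There is $\tau>0$ such that every analytic $f$ with polynomially growing derivatives and $\sup\|J_f-A\|\le\tau$ is admissible.*

*Proof.* Let $\varsigma>0$ be the least singular value of any $m\times m$ submatrix of $A$, and put $\tau=\varsigma/(2\sqrt m)$. For each unit vector $\xi$, at most $m-1$ indices satisfy $|\xi\cdot a_j|<2\tau$. For every other index,

$$|\xi\cdot\partial_jf(s)|\ge\tau\quad\text{for all }s. \tag{6}$$

This gives (A1) and shows that $\Lambda_T$ is empty for $|T|\ge m$. For $|T|<m$, the columns indexed by $T$ are independent at every $s$. The equations of $\Lambda_T$ are then regular in $\xi$ alone, which gives (A2).

Suppose distinct points $(s,\xi)\in\Lambda_T$ and $(s',\xi)\in\Lambda_{T'}$ have the same image. By (6), $|T\cup T'|<m$, so $|f(s)-f(s')|\ge(\varsigma-\tau)|s-s'|$. Hence $s=s'$ and $T\ne T'$. Such pairs form a closed manifold of dimension $m-1-|T\triangle T'|$, which gives (A3).

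Finally, let $|f(s)|\le M$ and let $\mu$ be the $m$-th largest of the $|s_j|$. Comparing $s$ with its $m-1$ largest entries gives

$$\varsigma|s|-(\varsigma+\|A\|)\sqrt k\,\mu\le|As|\le M+|f(0)|+\tau|s|.$$

So $\mu\to\infty$ as $|s|\to\infty$. One of the $m$ largest entries has an index satisfying (6), which gives (A4). ∎

### C.2 The construction

Almost every $A$ has two properties. Any $m$ of its columns are independent. For any $m+1$ columns, the vector $v$ spanning their kernel has pairwise distinct signed sums $\sigma\cdot v$, $\sigma\in\{\pm1\}^{m+1}$. Fix such an $A$. It is admissible by Lemma 3.

Put $n=m+1$. Relabel the sources, flip their signs, and change the output basis so that $T=[m]$ and the first $n$ columns of $A$ are

$$e_1,\ \dots,\ e_m,\ -(v_1,\dots,v_m)^\top,\qquad v_i>0.$$

Set $v_n=1$, and write $x_n=0$ for $x\in\mathbb R^m$. The fibers of this block of $A$ are the lines $y\mapsto(x_i+v_iy)_{i\le n}$. We bend them to

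$$\Gamma(x,y)=(x_i+v_iy)_{i\le n}+w(x,y)\,e_1,\qquad w(x,y)=w_{c(x)}(y),\qquad w_c=\sum_{l=0}^Lc_lb_l .$$

Each $b_l(y)$ will be a polynomial times $e^{-y^2}$. The map $c:\mathbb R^m\to\mathbb R^{L+1}$ will be analytic with all derivatives bounded, and with $c$ and $J_c$ uniformly as small as we wish.

Then $\Gamma$ is an analytic diffeomorphism of $\mathbb R^n$, and its inverse has bounded derivatives of every positive order. Let $g$ be the $x$-component of $\Gamma^{-1}$, and define

$$\tilde f(s)=g(s_1,\dots,s_n)+\sum_{j>n}a_js_j .$$

By Lemma 3, $\tilde f$ is admissible.

Let $F$ be the Laplace distribution function, and put

$$G(x,c)=\int F\big(x_1+v_1y+w_c(y)\big)\prod_{i=2}^n\rho(x_i+v_iy)\,dy .$$

Since $\det J_\Gamma=1+\partial_{x_1}w$, the density of $g(s_1,\dots,s_n)$ is $\partial_{x_1}[G(x,c(x))]$. By independence of the remaining sources, $\tilde f(s)$ and $As$ have the same law provided

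$$G(x,c(x))=G(x,0)\quad\text{for all }x. \tag{7}$$

**Step 1: finitely many analytic constraints.** The functions $F$ and $\rho$ have the analytic branches

$$F_-(t)=\tfrac12e^t,\qquad F_+(t)=1-\tfrac12e^{-t},\qquad\rho_\pm(t)=\tfrac12e^{\mp t}.$$

For $\sigma\in\{\pm\}^n$, let $H_\sigma$ be the integrand of $G$ with the branch $\sigma_i$ used in the $i$-th factor. For small $c$, the argument of the $i$-th factor increases in $y$ and has a unique zero $y_i$. Here $y_i=-x_i/v_i$ for $i\ge2$, so $y_n=0$, and $y_1(x,c)$ is analytic.

Let $\sigma^i$ denote $\sigma$ with its $i$-th sign flipped. Define

$$G_0=\int_{-\infty}^0H_{(-,\dots,-)}\,dy+\int_0^\infty H_{(+,\dots,+)}\,dy,\qquad G_{i,\sigma}=\int_0^{y_i}(H_\sigma-H_{\sigma^i})\,dy\quad(i\le m,\ \sigma_i=-).$$

Let $L$ be the number of these functions, and write them collectively as $G_\alpha$. They are analytic in $(x,c)$ for all $x$ and all $c$ in a fixed small ball. Splitting the integral $G$ at the points $y_i$ gives

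$$G=G_0+\sum_{i\le m}G_{i,\sigma(i)}, \tag{8}$$

where $\sigma(i)$ is the sign vector just before the $i$-th sign changes. It depends only on the order of $y_1,\dots,y_n$, with ties broken by index. To obtain (7), it suffices to preserve this order and each $G_\alpha$.

**Step 2: independence of the linearized constraints.** Put

$$p_\sigma(y)=\prod_{i=1}^n\rho_{\sigma_i}(x_i+v_iy)=2^{-n}e^{-\sigma\cdot x}e^{-(\sigma\cdot v)y}.$$

The integrand of $G_{i,\sigma}$ vanishes at $y_i$, so the motion of the endpoint does not contribute to first order. The derivative of $G_\alpha$ at $w=0$ in a direction $b(y)$ is therefore $\int b\,\omega_\alpha\,dy$ for a weight $\omega_\alpha$.

Choose $x^*$ such that $0<y_1<\dots<y_m$ at $c=0$. At this point the weights are

$$\omega_0=\mathbf 1_{y<0}\,p_{(-,\dots,-)}+\mathbf 1_{y>0}\,p_{(+,\dots,+)},\qquad\omega_{i,\sigma}=\mathbf 1_{(0,y_i)}\,(p_\sigma-p_{\sigma^i}).$$

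They are linearly independent. To see this, take a vanishing linear combination. On $y>y_m$ only $\omega_0$ survives, so its coefficient is zero. On $(y_{m-1},y_m)$ only the $\omega_{m,\sigma}$ then remain. The $p_\sigma$ have distinct exponents and each occurs in exactly one $\omega_{m,\sigma}$, so these coefficients are zero. Continue downward in $i$.

The point mass at $0$ is independent of these weights. Polynomials times $e^{-y^2}$ are dense in the Schwartz space. We can therefore choose $b_0,\dots,b_L$ so that the map

$$E(x,c)=\Big(w_c(0),\ \big(G_\alpha(x,c)-G_\alpha(x,0)\big)_\alpha\Big)\in\mathbb R^{L+1}$$

has derivative $M(x)=\partial_cE(x,0)$ invertible at $x^*$. Thus $\delta=\det M$ is analytic and not identically zero.

**Step 3: an exact solution.** Since $\delta$ may have zeros, we use Tougeron's substitution. By Taylor's formula, $E(x,c)=M(x)c+B(x,c)[c,c]$ with $B$ an analytic family of bilinear maps. Let $M^{\#}$ be the adjugate of $M$ and substitute $c=\delta M^{\#}z$. Then

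$$E=\delta^2K(x,z),\qquad K(x,z)=z+B(x,\delta M^{\#}z)[M^{\#}z,M^{\#}z].$$

For every $x$ we have $K(x,0)=0$ and $\partial_zK(x,0)=I$. So $(x,z)\mapsto(x,K(x,z))$ is an analytic diffeomorphism between two neighborhoods of $\mathbb R^m\times\{0\}$.

Let $\Delta(x)=\prod_{j=2}^n(x_1+v_1y_j)$, which is a nonzero polynomial. Solving $K(x,z)=t\Delta(x)(1,0,\dots,0)$ gives an analytic map $C(x,t)$ on a neighborhood of $\mathbb R^m\times\{0\}$ such that

$$E(x,C(x,t))=t\,\Delta(x)\,\delta(x)^2\,(1,0,\dots,0),\qquad C(x,t)=0\ \text{ whenever }\ t\Delta(x)=0. \tag{9}$$

We take $c(x)=C(x,\eta(x))$ for an analytic $\eta\not\equiv0$ supplied by Whitney's (1934) approximation theorem. That theorem states that for smooth $\eta_0$ and continuous $\varepsilon>0$ on $\mathbb R^m$, there is an analytic $\eta$ with $|\partial^\beta(\eta-\eta_0)(x)|<\varepsilon(x)$ whenever $|\beta|\le1/\varepsilon(x)$.

Because $C(x,0)=0$, each derivative of $c$ is a continuous function of $x$ and of the derivatives of $\eta$ up to the same order, and it vanishes when those derivatives do. Given $\tau'>0$, there is therefore a continuous $\varepsilon$ with $0<\varepsilon(x)\le(1+|x|)^{-1}$ and the following property. If $|\partial^\beta\eta(x)|\le2\varepsilon(x)$ for all $x$ and all $|\beta|\le1+|x|$, then $c$ is defined everywhere and $|\partial^\beta c(x)|\le\tau'$ in the same range.

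Take a compactly supported bump $\eta_0$ with $\eta_0(0)>0$, small enough to satisfy these bounds with $\varepsilon$ in place of $2\varepsilon$. Approximate it with tolerance $\min(\varepsilon,\eta_0(0))$. The resulting $\eta$ has $\eta(0)>0$, and $c$ has all the required bounds.

**Step 4: conclusion.** By (9), every $G_\alpha$ is preserved. We check that the order of the $y_i$ is preserved too. Only $y_1$ moves. For $j\ge2$, the sign of $y_j-y_1$ is the sign of

$$x_1+v_1y_j+w(x,y_j).$$

The point $y_j$ does not depend on $x_1$, so this expression is strictly increasing in $x_1$. By (9) it vanishes when $x_1+v_1y_j=0$. It therefore has the same sign as $x_1+v_1y_j$, its value at $c=0$. Now (8) gives (7), which proves claim 1.

For $s=\Gamma(x,0)\in\mathbb R^T$ we have

$$As-\tilde f(s)=w(x,0)\,e_1=\eta(x)\Delta(x)\delta(x)^2e_1,$$

which is not identically zero.

Suppose that $\tilde f(Ps)=As$ on a subset of $\mathbb R^T$ of positive measure. By analyticity this holds on all of $\mathbb R^T$, so $J_{\tilde f}(0)Pe_i=a_i$ for $i\in T$. The vectors $\pm a_j$ are distinct, and $J_{\tilde f}(0)$ is as close to $A$ as we wish. Hence $Pe_i=e_i$ for $i\in T$, and $\tilde f(s)=As$ on $\mathbb R^T$. This contradicts the previous display and proves claim 2. ∎
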